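\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cond}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ceil}{\operatorname{ceil}}
\newcommand{\floor}{\operatorname{floor}}

\title{Keeping conditionals believed may take quadratically many
conditional-preserving revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is told $m$ mutually consistent conditionals, one at a time. Revising
by one may cancel another, which then has to be repeated. How many revisions by
the conditionals received keep them all believed? Starting over at each arrival
takes $m(m+1)/2$. In the worst case this is optimal up to a constant factor, on
an alphabet of $O(m)$ variables, among all methods that leave alone the order
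between the situations falsifying the premise of the conditional they revise
by. Unlimited memory, randomization and a free choice of what to repeat do not
help. The cause is contingency. Let only $k$ conditionals have their usual
meaning, and the others be uncontingent: every verifying situation is more
believed than every falsifying one. The worst-case optimum over all alphabets
is then between $\Omega(km+m\log m)$ and $O(km+m\log^8m)$. The upper bound is
met by deterministic, conditional-preserving revisions; it counts revisions,
not computing time. The saving requires dropping both principles of natural
revision. Even for $k=0$, naivety raises the worst case to $\Theta(m^2)$, and
minimal change raises it to $\Omega(m^{3/2})$ from some initial orders.
\end{abstract}

\section{Introduction}

Marta is looking for a parcel.

It was left in one of four places. She would try the porter first, then the
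bar, then the post office, and the depot last.

A neighbor tells her that between the porter and the bar, it is the porter. She
thought so. The courier tells her that between the post office and the depot,
it is the post office. She thought that too. Then the sender calls: between the
depot and the porter, it is the depot.

Nobody contradicts anybody. All three are right if the order is post office,
depot, porter, bar. But the sender mentioned neither the bar nor the post
office. If Marta only revises what she is told about, she still rates the bar
above the post office. She has stopped believing the neighbor or the courier.
To recover, she has to recall what they said and revise by it again.

How many times can this happen?

With plain formulae it need not happen at all. Lexicographic revision believes
every formula of a consistent sequence after one revision each. This is
recalcitrance~\cite{npp}. Liberatore~\cite{lib} extends the notion to
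conditionals $P>A$ and shows that natural revision lacks it. He also separates
two ways of accepting a conditional. Contingently, $A$ holds in the most
believed cases of $P$. Uncontingently, all cases of $P$ where $A$ holds are
more believed than those where it does not.

The failure turns out not to be specific to natural revision. It follows from
an assumption that natural, lexicographic and many other revisions share:
revising by $P>A$ does not reorder the situations where $P$ is false. Such a
revision is called \emph{confined} here. The size of the failure is governed by
the difference between contingent and uncontingent.

Let $m$ jointly consistent conditionals arrive one at a time, at most $k$ of
them contingent. After each arrival, the agent revises by conditionals it has
received until it believes them all.

\begin{itemize}
\item Every agent making confined revisions needs $\Omega(km+m\log m)$ of them
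on some sequence over $O(k+\log m)$ variables, whatever its memory and its
initial order. For a randomized agent this holds in expectation.%
\footnote{Theorem~\ref{lower}.}

\item A deterministic agent making conditional-preserving revisions never needs
more than $O(km+m\log^8m)$, even if somebody else decides which lost
conditional comes next.\footnote{Theorem~\ref{upper}.}

\item If the revisions are naive, the optimal worst case is $\Theta(m^2)$ even
for $k=0$. If they are conditional-preserving minimal changes, then from some
initial orders it is $\Omega(m^{3/2})$ for $k=0$ and infinite for $k=2$.%
\footnote{Theorem~\ref{naive} and Theorem~\ref{minimal}.}
\end{itemize}

The first two bounds are within a constant factor when $k\geq\log^8m$, and
within a polylogarithmic factor always. The usual semantics of conditionals is
$k=m$. There, a single new conditional can force the agent to go through a
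constant fraction of everything it was told, and this can happen $\Omega(m)$
times in a row.

Section~\ref{prelim} fixes the terms. Section~\ref{keeping} explains the lower
bound and Section~\ref{contingency} the upper bound. Section~\ref{principles}
turns to naivety and minimal change, Section~\ref{related} to earlier work and
Section~\ref{conclusions} to what is left open. Statements and proofs are in
the appendices: recalcitrance in Appendix~\ref{a-rec}, the two bounds in
Appendices~\ref{a-lower} and~\ref{a-upper}, the two principles in
Appendix~\ref{a-princ}, and an auxiliary lemma on graphs in
Appendix~\ref{a-graph}.

\section{Preliminaries: orders, conditionals and agents}
\label{prelim}

The alphabet is finite, and a formula is identified with its set of models. An
\emph{order} is a connected preorder on the models; $I<J$ means that $I$ is
more believed than $J$.

A conditional $c=P>A$ is verified by the models $V_c=P\wedge A$ and falsified
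by the models $F_c=P\wedge\neg A$. It is written $\cond{V_c}{F_c}$, without
braces around single models. Both sets are assumed nonempty, since $c$ is
otherwise impossible or void. Every two disjoint nonempty sets make a
conditional. Each conditional comes with one of two readings.

\begin{description}
\item[contingent:] an order satisfies $c$ if some model of $V_c$ is less than
all models of $F_c$; this is the usual semantics;
\item[uncontingent:] an order satisfies $c$ if every model of $V_c$ is less
than all models of $F_c$.
\end{description}

The readings coincide when $V_c$ is a single model. A set of conditionals is
\emph{consistent} if some order satisfies them all.

An \emph{agent} holds an order, and whatever else it likes: numbers, its entire
history, random bits. The order changes only by \emph{steps}. A step by $c=P>A$
is one revision, from an order $C$ to an order $C'$. It \emph{touches} the
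models of $P$. It is:

\begin{description}
\item[successful] if $C'$ satisfies $c$;
\item[confined] if $C$ and $C'$ agree on the models of $\neg P$;
\item[preserving] if they agree within each of $V_c$, $F_c$ and $\neg P$; this
is conditional preservation~\cite{ki99};
\item[naive] if, for every model $I$ of $\neg P$ and every model $J$, each of
$I\leq J$ and $I<J$ holds in $C'$ whenever it holds in $C$; in the terms
of~\cite{lib}, no model of $\neg P$ loses strength;
\item[minimal] if it is successful, and no order satisfying $c$ differs from
$C$ on a proper subset of the pairs $I\leq J$ on which $C'$ does.
\end{description}

Preserving steps are confined, and so are naive steps. Steps are counted in two
protocols.

\begin{description}
\item[rehearsal:] a consistent sequence $c_1,\ldots,c_m$ is revealed one
conditional at a time. After $c_t$, the agent makes steps by conditionals of
its choice among $c_1,\ldots,c_t$ until its order satisfies them all. The cost
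is the total number of steps, and is infinite if the agent does not succeed.

\item[correction:] a source holds a consistent set of $m$ conditionals, unknown
to the agent. It repeatedly presents one that the current order does not
satisfy, and the agent makes one successful step by it. The cost is the number
of presentations.
\end{description}

A rehearsing agent can play the source for itself. Therefore, upper bounds for
correction hold for rehearsal, and lower bounds for rehearsal hold for
correction.

\section{Keeping conditionals believed}
\label{keeping}

\subsection{Starting over}

One revision per conditional is not enough. No successful and preserving
revision is recalcitrant, regardless of what its doxastic states are.%
\footnote{Theorem~\ref{norec}.}

Something has to be repeated. Repeating everything works: sort the conditionals
received so far and lexicographically revise by each, as if none had been heard
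before. Over $m$ arrivals this takes $m(m+1)/2$ steps.%
\footnote{Theorem~\ref{restart}.}

This looks wasteful. The order already satisfies all conditionals but one, and
the agent had the chance to prepare it for what might come.

\subsection{No order is prepared for both futures}

Preparation fails when two possible futures need distant orders. It fails
repeatedly when the same is true again within each future.

Take $n$ special models, each touched only by conditionals of its own. A
confined step moves at most one of them relative to the others. Take also a
binary tree whose nodes are labeled by special models. A contingent conditional
can state that a special model comes after \emph{some} node with its label.
Another conditional states that a special model comes before all the
descendants of the nodes with its label. Together they say that each special
model needs a path leading to it, all of whose earlier labels are more believed
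than it is.

The tree has exponentially many paths, but these are only $2n$ conditionals.
Each further conditional discards one half of what remains of the tree.

If the labels are random, small subtrees repeat few labels. The most believed
special models can be supported from the left half or from the right half, but
for the most part not from both. Whichever order the agent holds, one of the
two continuations costs $\Omega(n)$ steps. The surviving half is again a tree
with random labels, and the argument repeats $\Omega(n)$ times.%
\footnote{Lemma~\ref{labels} and Lemma~\ref{tree}.}

Only confinement is used. The constant obtained is very small. For
deterministic preserving agents in the correction protocol, an explicit example
gives about $m^2/8$ with about $m$ models.\footnote{Theorem~\ref{explicit}.}

\section{The price of contingency}
\label{contingency}

\subsection{Remembered contexts}

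Natural, uncontingent and lexicographic revision all take an initial segment of
the order, the context, and move the falsifying models in it just past its end.
The context stops at the first verifying model, at the last one, or at the end
of the order~\cite{cb,lib}. In all three cases it is read off the current
order.

The agent of the upper bound remembers a context for each conditional. It
chooses them so that revising by one conditional in its context never spoils
another that was already enforced in its own. A conditional is then repeated
only when its context is moved. For contingent conditionals, contexts are
levels that only grow, at most $k$ times.%
\footnote{Definition~\ref{agent} and Lemma~\ref{settled}.}

\subsection{Uncontingent conditionals}

A contingent conditional leaves open which verifying model is the right one.
This choice is what the tree exploits. An uncontingent conditional leaves no
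choice. If a model falsifies $c'$ and verifies an uncontingent $c$, the context
of $c'$ has to end before that of $c$, and this never changes.

These requirements make an acyclic graph that grows by a vertex per
conditional. Its vertices can be kept sorted by moving each a polylogarithmic
number of times on average.\footnote{Lemma~\ref{relabel}.} Contexts now move in
both directions, and the revision has to follow: besides demoting the
falsifying models, it promotes the verifying ones.

\section{The price of the principles}
\label{principles}

Liberatore derives natural revision from naivety and minimal change, and asks
when these principles are appropriate. The number of revisions gives one
answer.

Naivety costs at most a constant factor when all conditionals are contingent.
It forfeits the whole saving when they are uncontingent. A naive step cannot
promote a model over one the conditional does not speak of. What a single
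promotion would achieve takes a separate demotion for every model to be
overtaken.\footnote{Theorem~\ref{naive}.}

Minimal change costs in both readings, because it forbids preparing for later
conditionals.\footnote{Theorem~\ref{minimal}.} The table gives the best
achievable cost in either protocol, in the worst case over alphabets, initial
orders and inputs.

\begin{center}
\begin{tabular}{lll}
steps & all contingent & all uncontingent\\
\hline
confined, or preserving & $\Theta(m^2)$ & $\Omega(m\log m)$, $O(m\log^8m)$\\
preserving and naive & $\Theta(m^2)$ & $\Theta(m^2)$\\
preserving and minimal & infinite & $\Omega(m^{3/2})$
\end{tabular}
\end{center}

\section{Related work}
\label{related}

\subsection{Liberatore, natural revision on conditionals, 2023}

The two readings, naivety and recalcitrance on conditionals are taken
from~\cite{lib}. That article proves natural revision recalcitrant for two
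revisions of the flat order, and gives counterexamples for natural and
line-down revision. The results here cover all confined revisions, and measure
the failure.

\subsection{Kern-Isberner, 1999; Chandler and Booth, 2020}

Preservation is postulate CR5 of Kern-Isberner~\cite{ki99}. Her revisions of
ranking functions~\cite{ki04} obey it. So do the extensions of Darwiche--Pearl
operators to conditionals by Chandler and Booth~\cite{cb}, who introduce
lexicographic revision by an initial segment deprived of its falsifying models.
The lower bound applies to all of them: numbers in the doxastic state do not
avoid it.

\subsection{Pearl, 1990; Tesar and Smolensky, 1998}

On contingent conditionals, the levels of Appendix~\ref{a-upper} are the ranks
of System~Z~\cite{pearl}, increased by one. Bounding errors by levels that only
grow is the argument of Tesar and Smolensky for constraint demotion~\cite{ts}.
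The quadratic upper bounds adapt these ideas. The contribution here is that no
confined revision does better, and how this depends on $k$.

\subsection{Kelly, 1999, and learning by revision}

Kelly~\cite{kelly}, Baltag et al.~\cite{bgs} and Baccini et al.~\cite{bcgv} ask
which revisions by plain formulae eventually find the true world. That minimal
change may fail is known from this line of work, and the first part of
Theorem~\ref{minimal} is an instance of it. Alon et al.~\cite{amm} count the
pairwise counterexamples needed to learn a linear order. Their learner may
rearrange everything at each step, and so need never lose a truthful
counterexample.

\subsection{Haeupler et al., incremental topological ordering, 2012}

Conditionals on two models are the arcs of a graph. The $m\log m$ bound adapts
the merging argument of Ramalingam and Reps~\cite{rr}, and the $m^{3/2}$ bound
the argument of Haeupler et al.\ against local algorithms~\cite{hkmst}. The
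upper bounds in~\cite{hkmst,bk} are superlinear in the number of arcs, which is
not enough for Theorem~\ref{upper}. The tool needed is therefore proved in
Appendix~\ref{a-graph}. It draws on average positions in linear
extensions~\cite{ks}, on rebuilding along a binary counter~\cite{bs}, on
Lipschitz extension~\cite{mcshane}, and on matrix entropy as a measure of
progress on pairs~\cite{hks}. The randomly labeled tree of the main lower bound
is in the spirit of tree codes~\cite{schulman}.

\section{Conclusions}
\label{conclusions}

Iterated revision is supposed to save work by starting from the current
beliefs. With contingent conditionals and confined revisions, in the worst case
it saves only a constant factor. With uncontingent conditionals it saves almost
everything, provided that it is bound by neither naivety nor minimal change.
The reading of a conditional determines how it is best revised by, and also how
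hard it is to keep.

Some points are not settled. A factor $\log^7m$ separates the two main bounds
for $k=0$. The bound $\Omega(m^{3/2})$ for minimal change may not be tight. The
agent of the upper bound maximizes a function over distributions on
permutations, and no polynomial running time is claimed for it.

The lower bound has two limits. It takes $\Theta(k+\log m)$ variables, and
rehearsal may be cheaper on much smaller alphabets. It also concerns revisions
by conditionals that were actually received. It does not cover an agent that
makes up new ones to revise by.

\appendix

\section{Recalcitrance}
\label{a-rec}

An agent that makes one step per input is \emph{recalcitrant} if, after every
two consecutive inputs that are consistent with each other, its order satisfies
the first.

\begin{theorem}
\label{norec}
On two or more variables, no agent with successful and preserving steps is
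recalcitrant on contingent conditionals.
\end{theorem}

\begin{proof}
Take three models and the inputs $c_1=\cond KJ$, $c_2=\cond{\{I,J\}}K$ and
$c_3=\cond{\{J,K\}}I$. The first two are satisfied by $I<K<J$, the last two by
$J<I<K$. Recalcitrance gives $K<J$ after the second step. The third step
maintains this, since both models verify $c_3$. The final order satisfies $c_2$
by recalcitrance and $c_3$ by success. Given $K<J$, the former implies $I<K$
and the latter $K<I$.
\end{proof}

Let an order $G$ satisfy a set $\Delta$ of conditionals. Let $f(c)$ be the
index of the first class of $G$ that meets $F_c$. A \emph{witness} of $c$ is a
model of $V_c$ in an earlier class. Every conditional has a witness, and all
verifying models of an uncontingent one are witnesses. By definition,
\begin{equation}
\label{witness}
\text{if a witness of $c$ falsifies $c'\in\Delta$, then } f(c')<f(c).
\end{equation}

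\begin{theorem}
\label{restart}
Lexicographic revision rehearses every consistent sequence of $m$ conditionals
in at most $m(m+1)/2$ steps.
\end{theorem}

\begin{proof}
A lexicographic step by $c$ moves $F_c$ after all other models and changes
nothing else. After each arrival, make one such step by each conditional
received, in nondecreasing order of $f$. The step by $c$ puts the witnesses of
$c$ before $F_c$. By~\eqref{witness}, no later step of this pass demotes them.
\end{proof}

\section{The lower bound}
\label{a-lower}

The inputs are drawn by tossing coins, independently of the agent. A bound on
the average cost for every deterministic agent holds for randomized agents too,
by fixing their random bits. Some single sequence then has at least that
expected cost. Agents are therefore assumed deterministic, and of finite cost.

\begin{lemma}
\label{fork}
Let two runs of confined steps lead from the same order to $C_0$ and to $C_1$.
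If every model of $X$ compares with every model of $Y$ differently in $C_0$ and
in $C_1$, then the two runs together touch all of $X$ or all of $Y$.
\end{lemma}

\begin{proof}
Two models that neither run touches compare as they did at the start.
\end{proof}

The nodes of the tree are nonempty binary strings. All prefixes are meant
nonempty.

\begin{lemma}
\label{labels}
Let $T\geq1$ and $n=2^{27}T$. The strings of length at most $8T$ can be labeled
by $1,\ldots,n$ so that every prefix-closed set $R$ of at most $8T$ strings
carries at least $|R|-T$ distinct labels.
\end{lemma}

\begin{proof}
Adding a string to a set does not decrease its size minus its number of labels.
It is thus enough to consider $|R|=8T$. With the empty string added, such a set
is a binary tree on $8T+1$ nodes. There are at most $4^{8T+1}$ of these.

Choose the labels uniformly and independently, and reveal those of $R$ one by
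one. Given the previous ones, each is a repetition with probability at most
$8T/n=2^{-24}$. More than $T$ repetitions occur with probability at most
$2^{8T}2^{-24(T+1)}$. The sum over all $R$ is at most $2^{-22}<1$.
\end{proof}

\begin{lemma}
\label{tree}
Let $T,L\geq1$ and $n=2^{27}T$. There is a distribution on consistent sequences
of at most $n(L+2)$ conditionals, on $O(T+\log L)$ variables, on which every
agent with confined steps has expected rehearsal cost at least $T^2L/2$. Only
$n$ of the conditionals are contingent, and the others have a single verifying
model.
\end{lemma}

\begin{proof}
\emph{The conditionals.} Fix the labels of Lemma~\ref{labels}. The strings of
length $8T+1$ are the \emph{leaves}, and have no label. Use a distinct model
for each string of length at most $8T+1$, a model $E$, and \emph{special}
models $Z_{i,j}$ for $1\leq i\leq n$ and $1\leq j\leq L$. The following
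conditionals arrive first, for all $i$ and all $j<L$; the $a_i$ are the
contingent ones.
\begin{align*}
a_i&=\cond{\{v: v\text{ is a leaf or has label }i\}}{\ Z_{i,1}}\\
b_{i,j}&=\cond{Z_{i,j}}{\ Z_{i,j+1}}\\
b_{i,L}&=\cond{Z_{i,L}}{\ \{E\}\cup\{v:\text{a proper prefix of $v$ has label }i\}}
\end{align*}
Then come $T$ rounds, with independent uniform bits $\beta_1,\ldots,\beta_T$.
Round $t$ brings
\[
e_t=\cond E{\ \{v: v\text{ begins with }\beta_1\cdots\beta_{t-1}(1-\beta_t)\}}.
\]
The total is $n+nL+T\leq n(L+2)$. Every step touches at most two special
models.

\emph{Consistency.} Choose a leaf that begins with $\beta_1\cdots\beta_T$, and
list its prefixes by increasing length, ending with the leaf. Right after the
first prefix with label $i$, if any, insert $Z_{i,1},\ldots,Z_{i,L}$. After the
leaf put the same chain for every remaining $i$, then $E$, then all other
models. This order satisfies every conditional above.

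\emph{The cost of a round.} Fix the first $t-1$ bits, forming a string $u$. For
$\beta=0,1$, let $C_\beta$ be the order of the agent at the end of round $t$ if
$\beta_t=\beta$. Both are reached from the same order.

Fix $j$. Sort the labels $i$ by the position of $Z_{i,j}$ in $C_\beta$,
breaking ties by $i$. Let $S_\beta$ be the first $4T$ labels. For each
$i\in S_\beta$, the conditional $a_i$ gives a string $v_i<Z_{i,1}$ in $C_\beta$
that is a leaf or has label $i$. It has three properties.

\begin{enumerate}
\item It is a prefix or an extension of $u\beta$. Indeed,
$v_i<Z_{i,1}\leq Z_{i,L}<E$, while $e_1,\ldots,e_t$ put all the other strings
after $E$.

\item The labels of its proper prefixes are in $S_\beta$. For such a label
$i'$, it holds $Z_{i',j}\leq Z_{i',L}<v_i<Z_{i,j}$.

\item It has label $i$. The $8T$ proper prefixes of a leaf carry at least $7T$
labels, which do not fit in $S_\beta$.
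\end{enumerate}

Let $R_\beta$ consist of these $4T$ distinct strings and their prefixes. Its
labels are in $S_\beta$. By the first property, $R_0\cap R_1$ contains only
prefixes of $u$, fewer than $T$. The prefix-closed set $R_0\cup R_1$ therefore
has at least $7T$ strings, and a prefix-closed subset of exactly $7T$. By
Lemma~\ref{labels}, $|S_0\cup S_1|\geq6T$. Each of $S_0\setminus S_1$ and
$S_1\setminus S_0$ has at least $2T$ labels.

If $i\in S_0\setminus S_1$ and $i'\in S_1\setminus S_0$, the two sortings
disagree on $i$ and $i'$. Since ties are broken in the same way, $C_0$ and
$C_1$ compare $Z_{i,j}$ and $Z_{i',j}$ differently. By Lemma~\ref{fork}, the
two runs of round $t$ touch at least $2T$ special models of second index $j$.

This holds for each $j$. The two runs touch at least $2TL$ special models, and
so comprise at least $TL$ steps together. Each has probability $1/2$. The
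expected cost of each of the $T$ rounds is at least $TL/2$.
\end{proof}

\begin{lemma}
\label{merge}
For every $h\geq1$, there is a distribution on consistent sequences of $2^h-1$
conditionals, each on two out of $2^h$ models, on which every agent with
confined steps has expected rehearsal cost at least $h2^h/8$.
\end{lemma}

\begin{proof}
Start with $2^h$ chains of one model. In each of $h$ phases, pair the chains.
For each pair $X,Y$ toss a coin, and state either that the last model of $X$ is
less than the first of $Y$, or that the last of $Y$ is less than the first of
$X$. This joins them into one chain. The final chain satisfies all
conditionals.

The two outcomes of a toss order $X$ and $Y$ oppositely. By Lemma~\ref{fork},
the two runs together make at least $|X|/2$ steps. The expected cost of the
pair is at least $(|X|+|Y|)/8$, and that of a phase at least $2^h/8$.
\end{proof}

\begin{theorem}
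\label{lower}
There are constants $\alpha,\alpha'>0$ such that the following holds for
$m\geq2$ and $0\leq k\leq m$, on every alphabet of at least
$\alpha'(k+\log m)$ variables. For every possibly randomized agent with
confined steps and every initial order, some consistent sequence of at most $m$
conditionals, at most $k$ of them contingent, has expected rehearsal cost at
least $\alpha(km+m\log m)$.
\end{theorem}

\begin{proof}
Lemma~\ref{merge} gives $\Omega(m\log m)$, which is enough if
$k<3\cdot2^{27}$. Otherwise, let $T$ be the largest power of two with
$n=2^{27}T\leq k/3$, and $L=\lfloor m/n\rfloor-2$. Since $m/n\geq3$, it holds
$L\geq m/(4n)$. Lemma~\ref{tree} gives $T^2L/2\geq Tm/2^{30}=\Omega(km)$. The
larger of the two bounds is at least half their sum.
\end{proof}

All uncontingent conditionals in the proof have a single verifying model. They
can be read contingently, which gives $\Omega(m^2)$ for the usual semantics.

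The proof only counts touched models. It therefore also covers steps by sets of
received conditionals, if each step is charged the size of its set and does not
reorder the models that falsify all premises in the set.

Correction allows for a smaller example.

\begin{theorem}
\label{explicit}
On at least $2p$ models, every deterministic agent with preserving steps has
correction cost at least $p(p-1)/2$ on some consistent set of $2p-1$ contingent
conditionals.
\end{theorem}

\begin{proof}
Let $c_i=\cond{J_i}{K_i}$ for $i$ in $U=\{1,\ldots,p\}$. While $|U|>1$, the
source does the following. It picks $\ell\in U$ such that $K_i\leq K_\ell$ for
all $i\in U$, and adds
\[
d=\cond{\{K_i:i\in U\}}{\ \{J_i:i\in U,\ i\neq\ell\}}.
\]
It presents unsatisfied conditionals among $d$ and the $c_i$ with
$i\in U\setminus\{\ell\}$ until there are none, and removes $\ell$ from $U$. If
a phase never ends, the cost is infinite.

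At the end of a phase, $K_\ell<J_i<K_i$ for each of these $i$. Steps by $d$ and
by the other $c_{i'}$ presented do not change how $K_i$ and $K_\ell$ compare.
Hence $c_i$ was presented, and the phase costs at least $|U|-1$. Listing the
pairs $J_\ell<K_\ell$ in order of removal, the remaining ones last, satisfies
all conditionals.
\end{proof}

\section{The upper bound}
\label{a-upper}

Let $\Delta$ be the consistent set of conditionals presented so far.

\begin{definition}
\label{levels}
A function $\lambda:\Delta\to\mathbb N$ extends to models by
$\lambda(I)=\max\{\lambda(c):I\in F_c\}$, which is zero if $I$ falsifies
nothing. It is a \emph{leveling} if $\lambda(c)>\lambda(I)$ for some $I\in V_c$
when $c$ is contingent, and $\lambda(c)\geq\lambda(I)$ for all $I\in V_c$ when
$c$ is uncontingent.
\end{definition}

The \emph{graph} of $\Delta$ has the uncontingent conditionals as vertices, and
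an arc from $c'$ to $c$ when $F_{c'}$ meets $V_c$. It is acyclic
by~\eqref{witness}.

\begin{lemma}
\label{least}
A pointwise least leveling exists. Its values are at most the number of
contingent conditionals, and do not decrease when $\Delta$ grows consistently.
\end{lemma}

\begin{proof}
Assign to $c$ the number of contingent $c'$ with $f(c')\leq f(c)$.
By~\eqref{witness}, this is a leveling. The pointwise minimum of two levelings
is a leveling: at each $c$ it equals one of the two, and it is not above that
one on any model. Finally, a leveling restricted to a subset of $\Delta$ is a
leveling of the subset.
\end{proof}

\begin{definition}
\label{agent}
The \emph{remembering agent} gives each model a rank $\kappa(I)$ in
$\mathbb N\times(\mathbb R\cup\{-\infty\})$, ordered lexicographically. All
ranks are initially $(0,-\infty)$.

When a conditional is presented for the first time, the agent adds it to
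$\Delta$ and updates the least leveling $\lambda$. It also updates real labels
$y$ such that $y(c)\geq y(c')+1$ for every arc from $c'$ to $c$, as in
Lemma~\ref{relabel}. These define
\[
\begin{array}{lll}
\ceil(c)=(\lambda(c),y(c)),&\floor(c)=(\lambda(c),y(c)+1)&
\text{if $c$ is uncontingent,}\\
\ceil(c)=+\infty,&\floor(c)=(\lambda(c),-\infty)&\text{if $c$ is contingent.}
\end{array}
\]
The step by $c$ replaces $\kappa(I)$ with $\min(\kappa(I),\ceil(c))$ on $V_c$
and with $\max(\kappa(I),\floor(c))$ on $F_c$. The new order compares models by
their new ranks, and models of equal rank as the old order does.
\end{definition}

A conditional $c$ is \emph{settled} if $\kappa\leq\ceil(c)$ on $V_c$ and
$\kappa\geq\floor(c)$ on $F_c$. A step by $c$ settles $c$.

\begin{lemma}
\label{settled}
The steps of the remembering agent are preserving. Settled conditionals are
satisfied, and no step unsettles a conditional.
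\end{lemma}

\begin{proof}
At all times, $I\leq J$ implies $\kappa(I)\leq\kappa(J)$. On each of $V_c$,
$F_c$ and the remaining models, the new rank is a nondecreasing function of the
old. Since equal ranks are resolved by the old order, both $I\leq J$ and $I<J$
are maintained within each of the three sets.

A settled uncontingent conditional is satisfied because $\ceil(c)<\floor(c)$.
For a contingent one, observe that the first coordinate of $\kappa(I)$ never
exceeds $\lambda(I)$: it is only raised to the level of a conditional that $I$
falsifies, and levels do not decrease. Some $I\in V_c$ has
$\lambda(I)<\lambda(c)$. Its rank is less than $\floor(c)$, and so less than
all ranks in $F_c$.

If $F_{c'}$ meets $V_c$, then $\floor(c')\leq\ceil(c)$. This is trivial for a
contingent $c$. Otherwise, $\lambda(c')\leq\lambda(c)$, and the second
coordinate of $\floor(c')$ is either $-\infty$ or $y(c')+1\leq y(c)$.
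Consequently, lowering a rank to a ceiling does not take it below the floor of
a conditional the model falsifies. Raising it to a floor does not take it above
the ceiling of a conditional the model verifies.
\end{proof}

\begin{theorem}
\label{upper}
The remembering agent is deterministic, and its steps are successful and
preserving. On every alphabet and from every initial order, its correction cost
on a consistent set of $m\geq2$ conditionals, at most $k$ of them contingent,
is $O(km+m\log^8m)$. It does not need to know $m$ or $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{settled}, a conditional is satisfied from each of its steps until
its level or its label changes. It is not presented in between. The cost is at
most $m$ plus the number of these changes. Levels change at most $km$ times by
Lemma~\ref{least}, and labels $O(m\log^8m)$ times by Lemma~\ref{relabel}.
\end{proof}

\section{Naivety and minimal change}
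\label{a-princ}

\begin{theorem}
\label{naive}
Some deterministic agent with naive and preserving steps has correction cost at
most $m^2$ on every consistent set of $m$ conditionals. On at least $2p$
models, every possibly randomized agent with naive steps has expected rehearsal
cost at least $p(p-1)/4$ on some consistent sequence of $2p-1$ conditionals,
each with a single verifying model.
\end{theorem}

\begin{proof}
For the upper bound, make the inequality for uncontingent conditionals in
Definition~\ref{levels} strict. The proof of Lemma~\ref{least}, counting all
$c'$ with $f(c')\leq f(c)$, gives nondecreasing levels between $1$ and $m$. Set
$\ceil(c)=+\infty$ and $\floor(c)=(\lambda(c),-\infty)$ for every $c$.
Lemma~\ref{settled} still holds, since the argument for one verifying model of
a contingent conditional now applies to all those of an uncontingent one. Each
conditional is presented at most once per level. Ranks never decrease and those
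of untouched models do not change, which makes the steps naive.

For the lower bound, first give $c_i=\cond{J_i}{K_i}$ for $i$ in
$U=\{1,\ldots,p\}$. While $|U|>1$, remove a uniformly random $\ell$ from $U$
and give $\cond{K_\ell}{\{J_i:i\in U\}}$. Listing the pairs $J_\ell<K_\ell$ in
order of removal, the remaining one last, satisfies all conditionals.

Let $U$ have $s$ elements before a round. On average, at least $(s-1)/2$ of the
indices $i$ that remain have $K_i\leq K_\ell$ at its start. At its end,
$K_\ell<J_i<K_i$. A naive step loses $K_i\leq K_\ell$ only if it touches $K_i$,
and $c_i$ is the only conditional received that does. Summing $(s-1)/2$ for
$s=2,\ldots,p$ gives the claim.
\end{proof}

\begin{theorem}
\label{minimal}
For agents with preserving and minimal steps:
\begin{enumerate}
\item on two or more variables, some initial order and two consistent
contingent conditionals have infinite rehearsal cost;
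\item on at least $p^2$ models, some initial order and a consistent sequence of
$3p(p-1)/2$ conditionals, each on two models, have rehearsal cost at least
$p^2(p-1)/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
A minimal step by a satisfied conditional changes nothing.

1. Let the order begin with the classes $\{I\},\{J\},\{K\}$. The conditionals
$\cond{\{I,K\}}J$ and $\cond{\{J,K\}}I$ both hold if $K$ is first, but only the
former holds now. A step by the latter maintains $J<K$, and so has to make
$J<I$. Swapping $I$ and $J$ is enough, so by minimality this is the step. The
situation is then symmetric, and the two conditionals never hold together.

2. Let the order begin with $p^2$ singleton classes, cut into $p$ blocks of $p$
consecutive models. First give $\cond IJ$ for all consecutive $I<J$ in a block.
Then reverse the sequence of blocks by $p(p-1)/2$ swaps of adjacent blocks. To
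swap $X$ with the next block $Y$, state that the last model of $Y$ is less than
the first of $X$. The reversed sequence satisfies all conditionals.

During a swap, only comparisons within $X\cup Y$ change. As long as this is
true, a conditional not on two models of $X\cup Y$ is still satisfied, and its
step does nothing. Let a step by one on two models of $X\cup Y$ turn $C$ into
$C'$. Rearranging the interval $X\cup Y$ of $C$ as in $C'$ satisfies the
conditional, and makes only changes that $C'$ makes. By minimality, the result
is $C'$.

The round thus ends with $X$ and $Y$ exchanged and nothing else changed. By
Lemma~\ref{fork} with an empty second run, it touches at least $p$ models, and
takes at least $p/2$ steps.
\end{proof}

\section{Relabeling a growing graph}
\label{a-graph}

\begin{lemma}
\label{relabel}
Let vertices arrive one at a time, with arcs from and to the previous ones, and
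let the graph remain acyclic. A deterministic rule maintains real labels with
$y(v)\geq y(u)+1$ for every arc from $u$ to $v$, and makes $O(m\log^8m)$ label
changes over the first $m\geq2$ arrivals.
\end{lemma}

Fix $n=2^\ell\geq2$ vertices. An \emph{arrangement} is a bijection $x$ from
them to $\{1,\ldots,n\}$. A probability distribution $\nu$ on arrangements
defines
\[
\mu(v)=\mathbb E\,x_v,\qquad
\delta(u,v)=\mathbb E\,(x_u-x_v)^+,\qquad
d(u,v)=\mathbb E\,|x_u-x_v|,
\]
where $a^+=\max(a,0)$. These are linear in $\nu$. The sum of $\delta(u,v)$ and
$\delta(v,u)$ is $d(u,v)$, and their difference is $\mu(u)-\mu(v)$. The
function $d$ is a metric, between $1$ and $n-1$ on distinct vertices.

Given $\nu$ and $\nu'$, a bar denotes their average. A pair of vertices is
\emph{$\epsilon$-unstable} if, in one of its two orientations,
$|\delta(u,v)-\delta'(u,v)|>\epsilon\bar d(u,v)$.

The labels will follow the average positions $\mu$, and change only at unstable
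pairs. A concave potential pays for these. Its curvature comes from the
following inequality.

\begin{lemma}
\label{trace}
Let $\eta>0$ and $h''(\xi)=-1/(\xi+\eta)$ for $\xi>-\eta$. If $M+H$ and $M-H$
are real positive semidefinite matrices and $X$ is symmetric, then
\[
\tr h(M)-\frac{\tr h(M+H)+\tr h(M-H)}2\ \geq\
\tr(HX)-\frac12\tr\big((M+\eta)X^2\big).
\]
\end{lemma}

\begin{proof}
Let $g(t)=\tr h(M+tH)$ for $|t|\leq1$. Take an orthonormal eigenbasis of
$M+tH+\eta$, with eigenvalues $a_i>0$. The Daleckii--Krein
formula~\cite[Section~V.3]{bhatia} gives
\[
-g''(t)=\sum_{i,j}\frac{\ln a_i-\ln a_j}{a_i-a_j}H_{ij}^2,
\]
where the fraction is $1/a_i$ if $a_i=a_j$. The fraction is at least
$2/(a_i+a_j)$, and
$2H_{ij}^2/(a_i+a_j)\geq2H_{ij}X_{ij}-(a_i+a_j)X_{ij}^2/2$. Hence
\[
-g''(t)\geq2\tr(HX)-\tr\big((M+tH+\eta)X^2\big).
\]
The left side of the claim is $-\frac12\int_{-1}^1(1-|t|)g''(t)\,dt$. The
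weight $1-|t|$ has integral one, and the term linear in $t$ integrates to zero.
\end{proof}

\begin{lemma}
\label{potential}
There is a continuous function $\Phi$ of $\nu$, ranging in an interval of
length $O(n\log^2n)$, such that if $\nu$ and $\nu'$ have $N\geq0$ disjoint
$\epsilon$-unstable pairs, then
\[
\Phi(\bar\nu)-\frac{\Phi(\nu)+\Phi(\nu')}2\ \geq\
\frac{N\epsilon^2}{600\cdot4096\,\ln^3n}.
\]
\end{lemma}

\begin{proof}
\emph{Definition.} For a vertex $s$ and a sign $\sigma$, let
\[
Q^{s\sigma}_{uv}=\mathbb E\min\big((\sigma(x_u-x_s))^+,(\sigma(x_v-x_s))^+\big).
\]
This matrix is linear in $\nu$. It is positive semidefinite, because
$\min(a,b)$ is the inner product of the indicators of $[0,a]$ and $[0,b]$. Its
diagonal satisfies $Q^{s+}_{vv}+Q^{s-}_{vv}=d(v,s)$. Splitting the interval
from $x_v$ to $x_u$ at $x_s$ gives, for every $s$,
\begin{equation}
\label{split}
\delta(u,v)=Q^{s+}_{uu}-Q^{s+}_{uv}+Q^{s-}_{vv}-Q^{s-}_{uv}.
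\end{equation}

Fix a scale $r\in\{1,2,4,\ldots,n\}$. Let $p$ give each vertex $v$ a
probability distribution $p_v=(p_{vs})_s$ on the vertices, and set
$M^{s\sigma}_{uv}=\sqrt{p_{us}p_{vs}}\,Q^{s\sigma}_{uv}/r$. The eigenvalues of
this matrix are between $0$ and $n(n-1)$. Let
\[
\eta=\frac1n,\qquad\gamma=\frac1{600\ln^2n},\qquad
h(\xi)=\int_0^\xi\ln\frac{n^2}{\zeta+\eta}\,d\zeta,
\]
so that $0\leq h'\leq3\ln n$ on that range. Define
\[
\Psi_r(\nu,p)=\sum_{v,s}p_{vs}\Big(\frac{d(v,s)}r+\ln p_{vs}\Big)
+\gamma\sum_{s,\sigma}\tr h(M^{s\sigma}),
\]
$\Phi_r(\nu)=\min_p\Psi_r(\nu,p)$ and $\Phi=\sum_r\Phi_r$. Continuity follows
from compactness.

\emph{The minimizing weights.} Let $w(p_v)=\sum_sp_{vs}d(v,s)/r$. Let
$q_{vs}=e^{-d(v,s)/r}/z_v$, where the normalizing constant $z_v$ is between $1$
and $n$. Row $v$ contributes $\KL(p_v\|q_v)-\ln z_v$ to the first sum, where
$\KL$ is relative entropy. Since the entropy of $p_v$ is at most $\ln n$,
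\begin{equation}
\label{weight}
w(p_v)\leq\ln n+\KL(p_v\|q_v).
\end{equation}

The matrix $M^{s\sigma}$ has the eigenvalues of $Q^{1/2}DQ^{1/2}/r$, where
$Q=Q^{s\sigma}$ and $D$ is diagonal with entries $p_{vs}$. Increasing an entry
of $p$ does not decrease any eigenvalue. Raising row $v$ from zero to $p_v$
adds $w(p_v)$ to the total trace. It therefore adds between $0$ and
$3\gamma\,w(p_v)\ln n$ to the second term of $\Psi_r$. For $p_v=q_v$, this is
at most $1/200$ by~\eqref{weight}.

Two consequences follow. First, $-n\ln n\leq\Phi_r\leq n/200$, which bounds the
range of $\Phi$. Second, a minimizing $p$ has $\KL(p_v\|q_v)\leq1/200$ for
every $v$, or replacing $p_v$ with $q_v$ would improve it. By Pinsker's
inequality, $p_v$ and $q_v$ are within total variation $1/20$.

Suppose $d(u,v)\leq r$ and, by symmetry, $z_v\leq z_u$. The triangle inequality
gives $q_{vs}\geq q_{us}/e$ for all $s$. With $o_s=\min(p_{us},p_{vs})$, a
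minimizing $p$ thus has
\begin{equation}
\label{overlap}
\sum_so_s\geq\frac1e-\frac1{10}>\frac14.
\end{equation}

\emph{The gap at one scale.} Let $p$ be minimizing for $\bar\nu$. With this
$p$, write the matrices of $\bar\nu$ as $M^{s\sigma}$, and those of $\nu$ and
$\nu'$ as $M^{s\sigma}+H^{s\sigma}$ and $M^{s\sigma}-H^{s\sigma}$. Using the
same $p$ bounds $\Phi_r(\nu)$ and $\Phi_r(\nu')$ from above, and the first sum
in $\Psi_r$ is affine in $\nu$. Hence
$\Phi_r(\bar\nu)-(\Phi_r(\nu)+\Phi_r(\nu'))/2$ is at least $\gamma$ times the
sum over $s,\sigma$ of the left sides in Lemma~\ref{trace}.

Let $N_r$ of the given pairs have $r/2<\bar d(u,v)\leq r$. Orient each so that
$|\delta(u,v)-\delta'(u,v)|>\epsilon r/2$, and let $\theta$ be the sign of this
difference. For each of these pairs set
\[
X^{s+}_{uu}=\frac{\theta o_s}{p_{us}},\qquad
X^{s-}_{vv}=\frac{\theta o_s}{p_{vs}},\qquad
X^{s\pm}_{uv}=X^{s\pm}_{vu}=-\frac{\theta o_s}{2\sqrt{p_{us}p_{vs}}}.
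\]
These entries are zero if $o_s=0$, and all other entries are zero.
By~\eqref{split} and~\eqref{overlap},
\[
\sum_{s,\sigma}\tr(H^{s\sigma}X^{s\sigma})
=\sum_{\text{pairs}}\sum_so_s\frac{|\delta(u,v)-\delta'(u,v)|}{2r}
\geq\frac{N_r\epsilon}{16}.
\]

The pairs are disjoint, so each of the $2n$ matrices $X^{s\sigma}$ is made of
$2\times2$ diagonal blocks. The squares of the entries of a block sum to at
most $3/2$. Hence $\tr(MX^2)$ is at most $3/2$ times the sum of $M_{vv}$ over
the paired vertices. With~\eqref{weight},
\[
\sum_{s,\sigma}\tr\big((M^{s\sigma}+\eta)(X^{s\sigma})^2\big)
\leq3N_r\Big(\ln n+\frac1{200}\Big)+3N_r\leq8N_r\ln n.
\]
Apply Lemma~\ref{trace} to the matrices $\epsilon X^{s\sigma}/(128\ln n)$. The
gap of $\Phi_r$ is at least $\gamma N_r\epsilon^2/(4096\ln n)$. Every pair
belongs to one scale, and the sum over $r$ is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{relabel}]
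Suppose first that at most $n=2^\ell$ vertices arrive, and regard the future
ones as isolated. After $t$ arrivals, let $\nu_t$ be a fixed maximizer of
$\Phi$ among the distributions on the arrangements that increase along all
arcs. The sets of these distributions shrink, so $\Phi(\nu_t)$ does not
increase. Let $\epsilon=1/(10\ell)$.

For $t>0$, let $t^-$ be $t$ with its lowest binary one cleared. Let $B_t$ be
the vertices of a maximal set of disjoint $\epsilon$-unstable pairs of
$\nu_{t^-}$ and $\nu_t$. Their average is allowed at time $t^-$, so its
potential is at most $\Phi(\nu_{t^-})$. By Lemma~\ref{potential},
\[
|B_t|\leq O(\log^5n)\,\big(\Phi(\nu_{t^-})-\Phi(\nu_t)\big).
\]
The intervals $(t^-,t]$ of the same length are disjoint, and the lengths are
$\ell+1$. Therefore, $\sum_t|B_t|=O(n\log^8n)$.

\emph{The labels.} Let $\Lambda_t$ be $5\epsilon$ times the number of binary
ones of $t$, so that $\Lambda_t\leq1/2$. Functions $y_t$ are built so that
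$y_t-\mu_t$ is $\Lambda_t$-Lipschitz in the metric $d_t$, and $y_t=y_{t^-}$
outside $B_t$. Start from $y_0=\mu_0$.

Let $s=t^-$. No pair outside $B_t$ is unstable. On such a pair, both $d(u,v)$
and $\mu(u)-\mu(v)$ change by at most $2\epsilon\bar d(u,v)$ from time $s$ to
time $t$, and $\bar d(u,v)\leq d_t(u,v)/(1-\epsilon)$. The values of
$g=y_s-\mu_t$ at $u$ and $v$ thus differ by at most
\[
\Lambda_sd_s+2\epsilon\bar d\ \leq\ \Lambda_sd_t+3\epsilon\bar d\ \leq\
\Lambda_td_t.
\]
McShane's extension $\hat g(v)=\min_{u\notin B_t}(g(u)+\Lambda_td_t(u,v))$ is
$\Lambda_t$-Lipschitz on all vertices and equals $g$ outside $B_t$. Take
$\hat g=0$ if $B_t$ contains all vertices. Set $y_t=\mu_t+\hat g$.

An arc from $u$ to $v$ has $\mu_t(v)-\mu_t(u)=d_t(u,v)\geq1$, and so
$y_t(v)-y_t(u)\geq1/2$. The labels are $2y_t$.

\emph{The changes.} Repeatedly clearing the lowest one leads from $t-1$ to
$t^-$. Hence $y_{t-1}$ and $y_t$ differ only on $B_t$ and on the sets $B_a$ for
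the numbers $a\neq t^-$ on this path. Each $a$ occurs in this way only for
$t=2a-a^-$. The total number of changes is at most
$2\sum_t|B_t|=O(n\log^8n)$.

If the number of vertices is unknown, start with $n=2$. When it exceeds $n$,
run the rule for $2n$ on the same history and adopt its labels. This changes at
most $n$ further labels. The sum over all values of $n$ is $O(m\log^8m)$.
\end{proof}

\end{document}
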